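\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dc}{\delta_{\square}}
\newcommand{\ds}{\delta_{\square,\mathfrak{s}}}

\title{Optimal Rates for Sampling Sparse Graphs from Generalized Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized graphons describe limits of sparse graphs in the stretched cut distance. Ji, Jian and Tay proved that the graph sampled at $n$ random points of a window $[0,t]$ converges to an almost everywhere continuous generalized graphon, if first $n$ and then $t$ tends to infinity. We remove the continuity assumption, let $n$ and $t$ grow together, and find the optimal rate. For every prescribed tail decay, we determine the worst-case error up to absolute constants. The window $t=n^{1/3}$ is optimal for all tails at once, and neither another estimator nor another graph on $n$ nodes has a better worst-case rate. The rate $(\log n)^{-1/2}$ of dense graphs persists exactly when the square root of the logarithm is integrable against the tail. The main tool is a sharp weak regularity lemma in the scale $L\sqrt{\log L}$. We also obtain rates in the operator norm, where the critical tail is different.
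\end{abstract}

\section{Introduction}

A filter designed on a small graph can be used on a large one if the two graphs have similar structure. Graphon signal processing \cite{Rui21} makes this precise by comparing both graphs with a common limit \cite{Lov12}. Since the classical limit of sparse graphs is zero, \cite{JJT} builds a theory on the generalized graphons of \cite{BCCH}. These are integrable functions on $\R_+^2$, compared in the stretched cut distance $\ds$.

The link between this theory and finite graphs is a sampling theorem. Let $W_{t,n}$ be the canonical graphon of the graph sampled from $W$ at $n$ uniform points of $[0,t]$. If $W$ is almost everywhere continuous and $t_m\uparrow\infty$, then \cite[Theorem 2]{JJT} states that, with probability one,
\begin{align}\label{eq:old}
\lim_{m\to\infty}\lim_{n\to\infty}W_{t_m,n}=W\quad\text{in }\ds .
\end{align}
By \cite[Theorem 1]{JJT}, the associated operators then converge in norm after relabeling. However, \eqref{eq:old} does not tell us how many nodes are needed for a given accuracy, or which window to use.

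Several related results are available. For Poisson sampling, \cite{BCCH} proves convergence in $\ds$ for every integrable $W$, without a rate. Consistency in weaker topologies is studied in \cite{VR,BCCL}, eigenvalues in \cite{JJT2}, and the transfer of convolutional networks in \cite{GWCN}. For graphons on $[0,1]^2$, the sampling error in the cut distance is $O(1/\sqrt{\log n})$ \cite{BCLSV}. This is shown to be minimax optimal in \cite{KV}, which also treats a bounded graphon multiplied by a sparsity factor. Unbounded $L^p$ kernels on $[0,1]^2$ are considered in \cite{FK}. These upper bounds rest on weak regularity lemmas \cite{FrK}. The versions closest to ours are \cite[Theorem C.3]{Pas}, whose error has the sharp dependence $p\sqrt{\log(1/p)}$ on the edge density $p$, and \cite[Theorem 3.2]{Meh}, which needs only an $L\log L$ bound. On $\R_+^2$, edges may be spread over infinitely many scales, and to our knowledge the optimal rate has not been determined.

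\begin{Example}\label{eg:intro}
Suppose that the mass of $W$ outside $[0,r]^2$ is bounded by a multiple of $1/r$. For accuracy $\epsilon$, we take $t$ of order $1/\epsilon$. The proof of \eqref{eq:old} shrinks the window to $[0,1]$ and applies the dense theory, which gives an error of order $t^2/\sqrt{\log n}$. This leads to $n=\exp(O(\epsilon^{-6}))$. If the mass decays like $(\log r)^{-a}$, the same reasoning gives a doubly exponential $n$. We shall see that the correct worst-case sizes are $\exp(\Theta(\epsilon^{-2}))$ in the first case and $\exp(\Theta(\epsilon^{-\max\{2,1/a\}}))$ in the second, for $a\ne1/2$.
\end{Example}

This paper makes the following contributions.
\begin{itemize}
\item We bound the sampling error for every measurable $W$ and finite $t,n$ by an explicit functional of the tail of $W$. This turns \eqref{eq:old} into a joint limit.
\item We prove a matching lower bound for each tail separately. It applies to all estimators, and to all graphs of comparable size.
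\item We give upper and lower bounds in the operator norm. They match for power-law and logarithmic tails.
\end{itemize}

Section~\ref{sec:def} introduces tail profiles and the rate functional. The upper bound is in Section~\ref{sec:up} and its optimality in Section~\ref{sec:low}. We treat operators in Section~\ref{sec:op}, apply the results to large networks in Section~\ref{sec:net}, and conclude in Section~\ref{sec:con}. The Appendix contains the proofs.

\emph{Notations}. Logarithms are natural unless a base is shown, $\log_+=\max\{\log,0\}$, and $L(r)=\log(e+r)$. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $\mu$ for the Lebesgue measure. Null sets are ignored. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a finite partition $\cP$, the function $K_{\cP}$ is obtained by averaging $K$ over each product of two parts.

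\section{Generalized graphons and tail profiles}\label{sec:def}

We use the setting of \cite{BCCH,JJT}. A \emph{generalized graphon} is a symmetric integrable function $W:\R_+^2\to[0,1]$. Its \emph{stretch} is $W^{\fs}(x,y)=W(\norm{W}_1^{1/2}x,\norm{W}_1^{1/2}y)$, with $0^{\fs}=0$. The \emph{canonical graphon} $W_G$ of a graph with $n$ nodes displays the adjacency matrix on $[0,1]^2$, in squares of side $1/n$, and vanishes elsewhere. For a possibly signed kernel $U$, put
\[
\norm{U}_\square=\sup_{S,S'\subset\R_+}\Big|\int_{S\times S'}U\Big|,\qquad T_Uf(x)=\int U(x,y)f(y)\,dy,
\]
and let $\norm{U}_{2,2}$ be the norm of $T_U$ on $L^2(\R_+)$.

\begin{Definition}
A \emph{relabeling} is an invertible measure preserving map $\phi$ of $\R_+$, and $U^\phi(x,y)=U(\phi(x),\phi(y))$. We set
\[
\dc(U,W)=\inf_\phi\norm{U^\phi-W}_\square,\qquad
\delta_{2,2}(U,W)=\inf_\phi\norm{U^\phi-W}_{2,2},\qquad
\ds(U,W)=\dc(U^{\fs},W^{\fs}).
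\]
\end{Definition}

These are pseudometrics. Allowing non-invertible maps on both sides, as in \cite{JJT}, gives the same $\dc$ \cite[Proposition 48]{BCCH}. For generalized graphons, $\ds\le1$ and $|\norm{U}_1-\norm{W}_1|\le\dc(U,W)$. If $|U|\le1$, then
\begin{align}\label{eq:norms}
\norm{U}_\square\le\norm{U}_1,\qquad \norm{U}_{2,2}\le\norm{U}_2\le\norm{U}_1^{1/2}.
\end{align}

The graph $G_{t,n}$ is sampled as in \cite[Algorithm 1]{JJT}. We draw $x_1,\dots,x_n$ independently and uniformly from $[0,t]$, and join each pair $i\neq j$ independently with probability $W(x_i,x_j)$. Its canonical graphon is $W_{t,n}$. Sampling from $W$ with window $t$ is the same as sampling from $W^{\fs}$ with window $t/\norm{W}_1^{1/2}$. Hence we assume that $W$ is \emph{normalized}, i.e., $\norm{W}_1=1$. The \emph{intensity} of the sample is
\[
\rho=n/t,
\]
and the expected number of edges is at most $\rho^2/2$.

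\begin{Definition}
Let $W_r=W1_{[0,r]^2}$ and $\tau_W(r)=\norm{W-W_r}_1$. A \emph{tail profile} is a non-increasing right-continuous function $\tau:\R_+\to[0,1]$ that tends to $0$. The class $\cW(\tau)$ consists of all normalized $W$ with $\tau_W\le\tau$. If $Z\geq0$ is a random variable with $\PP(Z>r)=\tau(r)$, the \emph{rate functional} of $\tau$ is
\begin{align}\label{eq:Phi}
\Phi_\tau(\rho)=\E\sqrt{\frac{L(Z\wedge\rho)}{L(\rho)}}
=\frac1{\sqrt{L(\rho)}}\Big(1+\int_0^\rho\frac{\tau(r)\,dr}{2(e+r)\sqrt{L(r)}}\Big).
\end{align}
\end{Definition}

Profiles quantify the uniformly regular tails of \cite{BCCH}. They exclude no graphon, since $W\in\cW(\tau_W)$. For $\tau=\tau_W$, we may take $Z=X\vee Y$, where $(X,Y)$ has density $W$. The functional is monotone in $\tau$, is at least $L(\rho)^{-1/2}$, and decreases to $0$ as $\rho\to\infty$. Since $L(r^a)\le aL(r)$ for $a\ge1$, we also have
\begin{align}\label{eq:power}
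\tau(r)\le\Phi_\tau(r)\le\sqrt a\,\Phi_\tau(r^a)\qquad(r\ge1,\ a\ge1).
\end{align}

\section{Sampling rates in the stretched cut distance}\label{sec:up}

We start with the regularity lemma that produces $\Phi_\tau$. In its statement, averages and the cut norm refer to the measure $\nu$.

\begin{Lemma}\label{lem:reg}
Let $(\Omega,\nu)$ be a probability space and let $K\ge0$ be symmetric and integrable on $\Omega^2$. For every integer $k\ge1$, there is a partition $\cP$ with at most $4^k$ parts such that
\[
\norm{K-K_{\cP}}_{\square}\le\frac2{\sqrt k}+\int K\,\Big(1\wedge\sqrt{\frac{\log_+K}{k}}\Big)\,d\nu^2 .
\]
\end{Lemma}

The partition is built greedily, as in \cite{FrK}. The proofs in \cite{Pas,Meh} bound the number of steps by an entropy, so the error involves the square root of an average of $\log K$. We instead observe that the centered test functions form a martingale with sub-Gaussian tails. This moves the square root inside the integral, which is a real gain when $K$ has many scales.

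The following is the upper half of our main result.

\begin{Theorem}\label{thm:up}
There is an absolute constant $C$ with the following property. Let $\tau$ be a tail profile, $W\in\cW(\tau)$, $t\ge1$ and $n\ge2$. Put $\Delta=C\big(\tau(t)+\Phi_\tau(\rho)\big)$. Then
\[
\E\,\ds(W_{t,n},W)\le\Delta,
\]
and for every $u\ge\Delta$,
\begin{align}\label{eq:dev}
\PP\big(\ds(W_{t,n},W)>u\big)\le e^{-\rho^{1/4}}+(\Delta/u)^{un/(12t^2)}.
\end{align}
\end{Theorem}

Thus the sample converges in mean whenever $t\to\infty$ and $n/t\to\infty$. For almost sure convergence, polynomially many nodes suffice.

\begin{Corollary}\label{cor:as}
Let $W$ be normalized, $1\le t_m\to\infty$ and $\eta>0$. For any joint distribution of the graphs $G_{t_m,n}$, with probability one,
\[
\lim_{m\to\infty}\ \sup_{n\ge t_m^2(mt_m)^\eta}\ds(W_{t_m,n},W)=0 .
\]
\end{Corollary}

This strengthens \eqref{eq:old} and requires no continuity. The next example shows that it fails for $\eta=0$.

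\begin{Example}
Let $g(y)=\gamma/((e+y)L(y)^2)$, and let $W$ be the indicator of $\{x\wedge y\le g(x\vee y)\}$, with $\gamma$ chosen to normalize $W$. Take independent samples with $t_m=m$ and $n=m^2$. The probability that exactly one point falls in $[0,g(m)]$ is asymptotic to $\gamma/\log^2m$. That node is adjacent to all others. Given this event, the expected number of other edges is at most $n^2/(2(m-g(m))^2)\le n$ for large $m$. So with conditional probability at least $1/2$, there are at most $3n$ edges in total.

By the second Borel--Cantelli lemma, all of this happens for infinitely many $m$. For large such $m$, the function $W_{t_m,n}^{\fs}$ has mass at least $1/7$ on a strip $S\times\R_+$ with $\mu(S)\le(2n-2)^{-1/2}$. The mass of $W$ on such strips tends to $0$ uniformly. Hence $\limsup_m\ds(W_{m,m^2},W)\ge1/7$ almost surely.
\end{Example}

\section{Optimality of the sampling rate}\label{sec:low}

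We now show that Theorem~\ref{thm:up} is sharp for each profile. An \emph{estimator} is any map $\widehat W$ from graphs on $\{1,\dots,n\}$ to generalized graphons. It may depend on $\tau$ and $t$, and $G\mapsto W_G^{\fs}$ is one example. We assume $\tau(2)=1$, so that the profile restricts $\tau_W(r)$ only for $r>2$. Some condition of this kind is needed, because only one normalized graphon is supported on $[0,1]^2$.

\begin{Theorem}\label{thm:low}
Let $\tau$ be a tail profile with $\tau(2)=1$.
\begin{enumerate}
\item[(a)] For every $\rho>0$, there is $W\in\cW(\tau)$ such that $\ds(W_G,W)\ge\Phi_\tau(\rho)/400$ for all graphs $G$ with at most $\rho^2$ edges.
\item[(b)] For all $t\ge2$, $n\ge2$ and every estimator, with $\rho=n/t$,
\[
\sup_{W\in\cW(\tau)}\E\,\dc\big(\widehat W(G_{t,n}),W\big)\ge c\big(\tau(t+2)+\Phi_\tau(\rho)\big).
\]
\end{enumerate}
\end{Theorem}

The graphons in the proof are step functions on finitely many intervals, so almost everywhere continuity would not improve the rate. They are built from the kernel that joins two vectors with positive inner product. Its spherical version is used in \cite{LS} to bound weak regularity partitions from below; see \cite{CF} for the sharp dense bound. We place a tensor power of this kernel at each dyadic scale and show that the errors at different scales add up.

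Together, the two theorems identify the best possible error with $n$ nodes.

\begin{Corollary}\label{cor:opt}
For every tail profile with $\tau(2)=1$ and every $n\ge2$,
\[
\frac{\Phi_\tau(n)}{400}\le\sup_{W\in\cW(\tau)}\ \min_{G\text{ on }n\text{ nodes}}\ds(W_G,W)
\le\sup_{W\in\cW(\tau)}\E\,\ds(W_{n^{1/3},n},W)\le C\,\Phi_\tau(n).
\]
In particular, these errors are $O(1/\sqrt{\log n})$ if and only if $\int_2^\infty\tau(r)\,dr/(r\sqrt{\log r})<\infty$.
\end{Corollary}

The graphs $G_{n^{1/3},n}$ have $O(n^{4/3})$ edges in expectation, and they converge almost surely by Corollary~\ref{cor:as} with $\eta=1/4$. They give an explicit replacement for the sparse subsequence of \cite[Algorithm 2]{JJT}, with a window that does not depend on $W$.

\begin{Example}
We return to Example~\ref{eg:intro}. Evaluating \eqref{eq:Phi} gives the middle column of Table~\ref{tab}. For $\tau(r)\asymp(\log r)^{-a}$, there is a transition at $a=1/2$. To see the role of Lemma~\ref{lem:reg}, let $0<a<1$ and truncate $W$ at $r$. A regularity bound in terms of density leads to the expression $\tau(r)+\sqrt{L(r)/L(n)}$, and one in terms of entropy leads to $\tau(r)+\sqrt{\E L(Z\wedge r)/L(n)}$. Their minima over $r$ have orders $(\log n)^{-a/(2a+1)}$ and $(\log n)^{-a/(a+1)}$. Both exponents are below the true exponent $a\wedge\frac12$.
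\end{Example}

\begin{table}[!htb]
\centering
\caption{Worst-case orders of the expected error for $t=n^{1/3}$. Constants may depend on the profile.}\label{tab}
\begin{tabular}{lcc}
\toprule
Order of $\tau(r)$ & Stretched cut distance & Operator norm\\
\midrule
$O(1/\log r)$, e.g., any power law & $(\log n)^{-1/2}$ & $(\log n)^{-1/2}$\\
$(\log r)^{-a}$, $1/2<a<1$ & $(\log n)^{-1/2}$ & $(\log n)^{-a/2}$\\
$(\log r)^{-1/2}$ & $(\log n)^{-1/2}\log\log n$ & $(\log n)^{-1/4}$\\
$(\log r)^{-a}$, $0<a<1/2$ & $(\log n)^{-a}$ & $(\log n)^{-a/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Operator norm and filter convergence}\label{sec:op}

In \cite[Theorem 1]{JJT}, operator convergence is derived from cut convergence through \cite[Lemma E.6]{Jan}. That inequality takes a square root, and so turns the rate $(\log\rho)^{-1/2}$ into $(\log\rho)^{-1/4}$. A direct argument avoids this loss.

\begin{Theorem}\label{thm:op}
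Let $t\ge2$ and $\rho=n/t\ge2$. For every tail profile $\tau$ and $W\in\cW(\tau)$,
\[
\E\,\delta_{2,2}(W_{t,n}^{\fs},W)\le C\Big(\frac1{L(\rho)}+\tau\big(t\wedge\rho^{1/16}\big)\Big)^{1/2}.
\]
If $\tau(2)=1$, then every estimator satisfies
\[
\sup_{W\in\cW(\tau)}\E\,\delta_{2,2}\big(\widehat W(G_{t,n}),W\big)\ge c\Big(\frac1{L(\rho)}+\tau\big(4(t\wedge\rho)\big)\Big)^{1/2}.
\]
\end{Theorem}

The bounds evaluate $\tau$ at different points, so they need not match for every profile. They do match for those in Table~\ref{tab}, where the transition now occurs at $a=1$.

The upper bound passes to filters. Both operators have norm at most $1$, so by telescoping, a polynomial $P(z)=\sum_ic_iz^i$ satisfies
\[
\inf_\phi\big\lVert P(T_{(W_{t,n}^{\fs})^\phi})-P(T_W)\big\rVert\le\delta_{2,2}(W_{t,n}^{\fs},W)\sum_ii|c_i|.
\]

\section{Sampling from large networks}\label{sec:net}

A large network is reduced in \cite[Section VII]{JJT} by choosing nodes uniformly at random. With replacement, this is sampling with $t=1$ from a graphon on $[0,1]^2$ whose norm $p$ is small. Our results give the exact dependence on $p$.

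\begin{Corollary}\label{cor:net}
Let $0<p<1/4$ and $n\ge2$. The supremum of $\E\,\ds(W_{1,n},W)$ over graphons $W$ supported on $[0,1]^2$ with $\norm{W}_1=p$ is, up to absolute constant factors,
\[
1\wedge\sqrt{\frac{\log(1/p)}{\log n}}.
\]
\end{Corollary}

For small $\epsilon$, the required number of nodes is therefore $(1/p)^{\Theta(1/\epsilon^2)}$. The dense bound of \cite{BCLSV} asks for $\exp(O(1/(p\epsilon)^2))$. This single-scale case is the sampling counterpart of the regularity bound in \cite{Pas}.

\section{Conclusion}\label{sec:con}

The worst-case error of sampling from a generalized graphon is governed by the functional $\Phi_\tau$, and one choice of window attains it for all tails. These are statements about classes, and an individual graphon may be approximated faster. We have not determined the operator norm rate for every profile, which would require closing the gap in Theorem~\ref{thm:op}.

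\appendices
\section{Proofs of theoretical results}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:reg}]
Let $\epsilon$ be the claimed bound, and suppose that no partition attains it. Start from $\cP_0=\{\Omega\}$. For $i=1,\dots,k$, choose $g_i=\pm1_{S_i\times S_i'}$ with $\int(K-K_{\cP_{i-1}})g_i>\epsilon$, and let $\cP_i$ be the refinement of $\cP_{i-1}$ by $S_i$ and $S_i'$. It has at most $4^i$ parts.

Put $D_i=g_i-(g_i)_{\cP_{i-1}}$. Averaging is self-adjoint, so $\int KD_i>\epsilon$. On $(\Omega^2,\nu^2)$, the $D_i$ are martingale differences for the filtration generated by $\cP_i\times\cP_i$. We have $|D_i|\le1$, and given the past, $D_i$ lies in a fixed interval of length $1$. Let $Y=k^{-1/2}\max\{0,\sum_iD_i\}$. Then
\[
Y\le\sqrt k,\qquad \int KY>\sqrt k\,\epsilon,\qquad \nu^2(Y>u)\le e^{-2u^2}\quad(u>0),
\]
where the last bound is the Azuma--Hoeffding inequality. It implies
\[
\int Ye^{Y^2}\le\int_0^\infty(1+2u^2)e^{-u^2}\,du=\sqrt\pi<2 .
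\]
At each point, either $Y^2\le\log_+K$ or $K<e^{Y^2}$. Hence
\[
KY\le K\big(\sqrt k\wedge\sqrt{\log_+K}\big)+Ye^{Y^2}.
\]
Integration gives $\int KY\le\sqrt k\,\epsilon$, a contradiction.
\end{IEEEproof}

The upper bounds need two more lemmas. The first approximates a truncated graphon by a step function.

\begin{Lemma}\label{lem:step}
Let $W$ be normalized, $r\ge1$, and $k\ge1$ an integer. There are partitions $\cQ,\cQ'$ of $[0,r]$, each with at most $2r16^k$ parts, such that
\begin{enumerate}
\item[(a)] $\norm{W_r-(W_r)_{\cQ}}_\square\le8I$, where $I=\int W(x,y)\big(1\wedge\sqrt{L(x\vee y)/k}\big)\,dx\,dy$;
\item[(b)] $\norm{W_r-(W_r)_{\cQ'}}_{2,2}\le6/\sqrt k$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
(a) Let $w=1/(i(i+1))$ on $[i-1,i)$ for $i\ge1$. This is a probability density with $w(x)\ge(e+x)^{-2}$. Apply Lemma~\ref{lem:reg} to $d\nu=w\,dx$ and $K(x,y)=W(x,y)/(w(x)w(y))$. We have $\log_+K\le4L(x\vee y)$ and $k^{-1/2}\le I$. Thus $U(x,y)=K_{\cP}(x,y)w(x)w(y)$ satisfies $\norm{W-U}_\square\le4I$ for the Lebesgue measure.

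Intersect the parts of $\cP$ with the sets $[i-1,i)\cap[0,r]$ to obtain $\cQ$, with at most $\lceil r\rceil4^k$ parts. Then $U_r=U1_{[0,r]^2}$ equals $(U_r)_{\cQ}$. Neither restriction nor averaging increases the cut norm, so
\[
\norm{W_r-(W_r)_{\cQ}}_\square\le\norm{W_r-U_r}_\square+\norm{(U_r-W_r)_{\cQ}}_\square\le8I.
\]

(b) Let $T=T_{W_r}$ act on $L^2([0,r])$, with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and orthonormal eigenfunctions $\varphi_i$. As $\sum\lambda_i^2\le1$, the sum $T_k$ of the first $k$ spectral terms has $\norm{T-T_k}\le k^{-1/2}$. The map $F(x)=(\lambda_i\varphi_i(x))_{i\le k}$ satisfies $\int|F|^2\le1$, and $|F|^2\le r$ by Bessel's inequality. Choose a simple function $F'$ with $|F'|\le|F|$ and $\int|F-F'|^2\le1/k$.

For a value $z$ of $F'$, let $h(z)$ be the least positive multiple of $r^{-1/2}$ that is at least $|z|$. Then $h$ takes at most $2r$ values and $\int_0^rh(F')^2\le4$. Round the coordinates of $z$ at random, independently and without bias, to adjacent multiples of $h(z)/\sqrt k$. The result $\hat z$ satisfies
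\[
\E\langle\hat z-z,v\rangle^2\le h(z)^2/(4k)\qquad(|v|\le1).
\]
Moreover, $\sqrt k\,\hat z/h(z)$ is an integer vector of $\ell^1$-norm at most $2k$. There are at most $2^k\binom{3k}{k}\le16^k$ such vectors.

Split the set $\{F'=z\}$ in proportion to the probabilities of the outcomes $\hat z$, and set $\widehat F=\hat z$ on each piece. Let $\cQ'$ consist of the level sets of $\widehat F$, and let $\Pi$ be the orthogonal projection onto functions constant on them. If $\norm{g}_2=1$, then $T_kg=\langle F,v\rangle$ for some $|v|\le1$. Hence
\[
\norm{(1-\Pi)T_kg}_2\le\norm{\langle F-F',v\rangle}_2+\norm{\langle F'-\widehat F,v\rangle}_2\le2k^{-1/2}.
\]
So $\norm{(1-\Pi)T}\le3k^{-1/2}$. Finally, $\Pi T\Pi$ has kernel $(W_r)_{\cQ'}$, and $T-\Pi T\Pi=(1-\Pi)T+\Pi T(1-\Pi)$.
\end{IEEEproof}

\begin{Lemma}\label{lem:resize}
Let $U,U'$ be step graphons with the same matrix of values, on finitely many parts of finite measures $\mu_a$ and $\mu_a'$, and zero elsewhere. Put $M=\sum\mu_a$ and $M'=\sum\mu_a'$. There are relabelings $\phi,\psi$ with
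\[
\norm{(U')^\phi-U}_1\le2(M\vee M')\sum_a|\mu_a-\mu_a'|,\qquad
\norm{(U^{\fs})^\psi-U}_1\le\big|1-\norm{U}_1\big|.
\]
\end{Lemma}

\begin{IEEEproof}
Relabel so that the two $a$-th parts overlap in measure $\mu_a\wedge\mu_a'$, for each $a$. The functions then agree on $O^2$, where $O$ is the union of the overlaps. With $m=\mu(O)$, their distance is at most $(M^2-m^2)+(M'^2-m^2)$. Since $M+M'-2m=\sum|\mu_a-\mu_a'|$, the first bound follows. The second is trivial if $U=0$. Otherwise, stretching scales all parts by the same factor. The same relabeling then makes one function dominate the other, so their distance is the difference of their norms.
\end{IEEEproof}

We also use the first sampling lemma, in the following form (\cite[Theorem 4.6]{BCLSV}, \cite[Lemma 10.6]{Lov12}). If $U:[0,1]^2\to[-1,1]$ is symmetric and measurable, and $y_1,\dots,y_N$ are independent and uniform in $[0,1]$, then with probability at least $1-4e^{-\sqrt N/10}$,
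\begin{align}\label{eq:first}
\max_{S,S'\subset\{1,\dots,N\}}\frac1{N^2}\Big|\sum_{i\in S,\,j\in S',\,i\ne j}U(y_i,y_j)\Big|\le\norm{U}_\square+10N^{-1/4}.
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
We follow the scheme of \cite{BCLSV} on a short initial interval, and count the remaining edges separately. Put $\epsilon=\tau(t)+\Phi_\tau(\rho)$. Since $\ds\le1$ and $\epsilon\ge L(\rho)^{-1/2}$, we may assume that $\rho$ exceeds a large absolute constant. Set
\[
r=t\wedge\rho^{1/16},\qquad k=\lfloor\log_{16}\rho^{1/32}\rfloor\ge cL(\rho).
\]
By \eqref{eq:power}, $\tau(r)\le4\epsilon$. Lemma~\ref{lem:step}(a) gives a step graphon $V$ on $[0,r]^2$ with at most $2\rho^{3/32}$ parts, of measures $\mu_a$, such that
\begin{align}\label{eq:V}
\norm{W_r-V}_\square\le C\Phi_{\tau_W}(\rho)\le C\epsilon .
\end{align}

Let $(a_{ij})$ be the adjacency matrix of the sample, and put $A(x,y)=W_{t,n}(x/t,y/t)$. In $A$, node $i$ occupies an interval $I_i$ of length $1/\rho$, and $A^{\fs}=W_{t,n}^{\fs}$. Call $i$ \emph{inner} if $x_i\le r$, and let $N$ be the number of inner nodes. Let $A_0$ retain only the edges between inner nodes, and put $B=\norm{A-A_0}_1$. Finally, let $\widehat V$ equal $V(x_i,x_j)$ on $I_i\times I_j$ for all inner $i,j$, including $i=j$, and zero elsewhere.

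\emph{Step 1: comparing $\widehat V$ and $V$.} The number $N_a$ of points in the $a$-th part is binomial with mean $\rho\mu_a\le\rho^{17/16}$. Let $\mathcal E$ be the event that $|N_a-\rho\mu_a|\le\rho^{3/4}$ for all $a$. Bernstein's inequality gives
\[
\PP(\mathcal E^c)\le4\rho^{3/32}\exp(-\rho^{7/16}/3).
\]
On $\mathcal E$, we have $\sum_a|N_a/\rho-\mu_a|\le2\rho^{-5/32}\le1/2$. The function $\widehat V$ has the same matrix as $V$, with parts of measures $N_a/\rho$. By Lemma~\ref{lem:resize}, on $\mathcal E$,
\begin{align}\label{eq:E}
\rho r/2\le N\le2\rho r,\qquad \inf_\phi\norm{\widehat V^\phi-V}_1\le8\rho^{-3/32}.
\end{align}

\emph{Step 2: comparing $A_0$ and $\widehat V$.} Condition on the set of inner nodes, and suppose $\rho r/2\le N\le2\rho r$. Their positions are independent and uniform in $[0,r]$. Let $R_{ij}=a_{ij}-V(x_i,x_j)$ for inner $i,j$. Then
\[
\norm{A_0-\widehat V}_\square=\rho^{-2}\max_{S,S'}\Big|\sum_{i\in S,\,j\in S'}R_{ij}\Big|.
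\]
The diagonal contributes at most $N$ to the sum. Off the diagonal, write $R_{ij}$ as $a_{ij}-W(x_i,x_j)$ plus $(W_r-V)(x_i,x_j)$. Given the positions and $S,S'$, Hoeffding's inequality bounds the absolute sum of the first terms by $2N^{3/2}$, except with probability $2e^{-4N}$. There are $4^N$ pairs $S,S'$. To the second terms we apply \eqref{eq:first}, after rescaling to $[0,1]$. Thus, except with probability $2e^{-2N}+4e^{-\sqrt N/10}$,
\begin{align}\label{eq:core}
\norm{A_0-\widehat V}_\square\le\frac{N^2}{\rho^2}\Big(\frac{\norm{W_r-V}_\square}{r^2}+13N^{-1/4}\Big)\le4\norm{W_r-V}_\square+C\rho^{-1/8}.
\end{align}

\emph{Step 3: the other edges.} Let $\xi_{ij}$ indicate that $ij$ is an edge with an end that is not inner, and let $\bar\xi$ be the average over $i<j$. Then $\E\xi_{ij}\le\tau(r)/t^2$ and $B\le t^2\bar\xi$, so $\E B\le\tau(r)$.

Following \cite{Hoe}, write $\bar\xi$ as the average, over all matchings with $h=\lfloor n/2\rfloor\ge n/3$ pairs, of the mean of $\xi_{ij}$ on the matching. The variables on a matching are independent. For any positive $\beta\ge\tau(r)$ and $\theta\geq0$, Jensen's inequality gives $\E e^{\theta h\bar\xi}\le\exp(h\beta e^\theta/t^2)$. Taking $e^\theta=v/\beta$ in Markov's inequality, we get
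\begin{align}\label{eq:B}
\PP(B\ge v)\le(e\beta/v)^{vn/(3t^2)}\qquad(v\ge e\beta).
\end{align}

\emph{Step 4: stretching.} We pass from $A$ to $W$ through $A_0,\widehat V,V,W_r$. By \eqref{eq:V}--\eqref{eq:core}, except with probability $e^{-\rho^{1/4}}$, we have $\dc(A,W)\le B+C_1\epsilon$ for an absolute constant $C_1\ge4$. Lemma~\ref{lem:resize} gives $\dc(A^{\fs},A)\le|1-\norm{A}_1|\le\dc(A,W)$. So on the same event,
\[
\ds(W_{t,n},W)\le2B+2C_1\epsilon .
\]
The bound on the mean follows from $\E B\le4\epsilon$ and $\ds\le1$. Choose the constant in $\Delta$ to be at least $4eC_1$. If $u\ge\Delta$, then $2B+2C_1\epsilon>u$ forces $B>u/4$. Now \eqref{eq:B}, with $\beta=C_1\epsilon$ and $v=u/4$, proves \eqref{eq:dev}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:as}]
Take $\tau=\tau_W$ and fix $u>0$. In the stated range, we have $m\le n^{1/\eta}$, $\rho\ge\sqrt n\ge t_m$ and $n/t_m^2\ge n^{\eta/(2+\eta)}$. For all large $m$, it follows that $\Delta\le u/e$ throughout the range. By \eqref{eq:dev}, the probabilities of an error above $u$, summed over these pairs $(m,n)$, total at most
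\[
\sum_nn^{1/\eta}\Big(e^{-n^{1/8}}+e^{-un^{\eta/(2+\eta)}/12}\Big)<\infty .
\]
Apply the Borel--Cantelli lemma for each rational $u>0$.
\end{IEEEproof}

We turn to the construction for the lower bounds. Fix $\rho>0$ and a profile with $\tau(2)=1$. Let $d=\lceil\log_2(e+\rho)\rceil$, so that $2\le d\le3L(\rho)$. Put $J_1=[0,2)$ and $J_j=[2^{j-1},2^j)$ for $2\le j\le d$. Assign to these intervals the masses
\[
q_j=\tau(2^j)-\tau(2^{j+1})\quad(j<d),\qquad q_d=\tau(2^d),
\]
which sum to $1$. Since $L(2^{j+1})\le3j$, formula \eqref{eq:Phi} gives
\begin{align}\label{eq:dyadic}
\Phi_\tau(\rho)\le3\sum_{j\le d}q_j\sqrt{j/d}.
\end{align}
Let $b_j$ be the least odd integer with $jb_j\ge20d$; then $b_j\le22d/j$. Write elements of the cube $H_j=(\{\pm1\}^{b_j})^j$ as $z=(z_1,\dots,z_j)$. Set $K_j(z,z')=2^j$ if $\langle z_l,z_l'\rangle>0$ for every $l\le j$, and $K_j(z,z')=0$ otherwise. Given label maps $\sigma_j:J_j\to H_j$, define
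\[
W[\sigma](x,y)=\frac{q_j}{\mu(J_j)^2}K_j(\sigma_j(x),\sigma_j(y))\quad\text{on }J_j^2,
\]
and zero elsewhere. As $\mu(J_j)^2\ge2^j$, the values lie in $[0,1]$.

Call $\sigma$ \emph{balanced} if, for uniform $x\in J_j$, the law of $\sigma_j(x)$ is invariant under each sign change $z_l\mapsto-z_l$. Since $b_j$ is odd, exactly one of the $2^j$ sign patterns makes all $j$ inner products positive. So for balanced $\sigma$, the mass on $J_j^2$ is $q_j$. For $r\in J_j$, the mass outside $[0,r]^2$ is then at most $\sum_{i\ge j}q_i=\tau(2^j)\le\tau(r)$, and it is zero for $r\ge2^d$. Hence $W[\sigma]\in\cW(\tau)$. We write $W^*=W[\sigma]$ when each $\sigma_j$ is uniformly distributed on $H_j$.

\begin{Lemma}\label{lem:hard}
Let $U$ be a generalized graphon that is constant on products of parts of a partition of $\R_+$ into at most $2^{6d}$ sets. Then
\[
\dc(U,W^*)\ge\frac{\Phi_\tau(\rho)}{400},\qquad \delta_{2,2}(U,W^*)\ge\frac{q_1}{60\sqrt{L(\rho)}}.
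\]
\end{Lemma}

\begin{IEEEproof}
The hypothesis is preserved by relabeling, so it suffices to bound the norms of $W^*-U$.

Let $\Sigma$ be a sum of $b_j$ independent uniform signs. By symmetry, each of the $jb_j$ coordinate functions $\chi$ of $H_j$ satisfies $\E_{z'}[K_j(z,z')\chi(z')]=\kappa_j\chi(z)$, where $z'$ is uniform and $\kappa_j=\E|\Sigma|/b_j$. H\"older's inequality gives $\E|\Sigma|\ge(\E\Sigma^2)^{3/2}/(\E\Sigma^4)^{1/2}\ge\sqrt{b_j/3}$. Therefore
\[
\kappa_j\ge\sqrt{j/(66d)}.
\]

We next find a coordinate that the partition predicts poorly, by the standard argument for the level-one inequality (cf.\ \cite[Chapter 5]{OD}). Give $J_j$ its uniform probability measure, and let $\cP_j$ be the induced partition. For a part $P$ of probability $\alpha>0$, put $v=\E[\sigma_j\mid P]$. By Jensen's inequality,
\[
e^{|v|^2}\le\E[e^{\langle v,\sigma_j\rangle}\mid P]\le\alpha^{-1}e^{|v|^2/2},
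\]
so $|v|^2\le2\log(1/\alpha)$. Averaging over the parts gives $\E|\E[\sigma_j\mid\cP_j]|^2\le2\log2^{6d}\le10d$. There are at least $20d$ coordinates, so one coordinate $g_j$ of $\sigma_j$ has $\E(\E[g_j\mid\cP_j])^2\le1/2$. Then $f_j=g_j-\E[g_j\mid\cP_j]$ satisfies $\E f_jg_j\ge1/2$.

Extend these functions by zero, and put $f=\sum f_j$ and $g=\sum g_j$. Each $f_j$ integrates to zero on every part, so $T_Uf_j=0$. Since $W^*$ is block diagonal,
\[
\langle f,T_{W^*-U}\,g\rangle=\sum_jq_j\kappa_j\,\E f_jg_j\ge\frac12\sum_jq_j\kappa_j .
\]
We have $|f|\le2$ and $|g|\le1$. Splitting both into positive and negative parts bounds the left side by $8\norm{W^*-U}_\square$. The first claim follows from \eqref{eq:dyadic} and $48\sqrt{66}<400$. For the second, use only $f_1$ and $g_1$. Their norms in $L^2(\R_+)$ are at most $\sqrt2$, so $\norm{W^*-U}_{2,2}\ge q_1\kappa_1/4\ge q_1/(4\sqrt{198L(\rho)})$.
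\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
(a) A graph with at most $\rho^2$ edges has at most $2\rho^2$ non-isolated nodes. Its stretched graphon has at most $2\rho^2+1\le2^{6d}$ parts, so Lemma~\ref{lem:hard} applies.

(b) We use Le Cam's argument in the following form. Suppose that two possibly random members of $\cW(\tau)$ are always at distance at least $\zeta$, and that their samples can be coupled to agree with probability at least $1/2$. By the triangle inequality, the two expected errors of any estimator sum to at least $\zeta/2$. Its worst-case error is thus at least $\zeta/4$. We give one such pair for each term of the bound.

\emph{The term $\Phi_\tau(\rho)$.} Choose the labels of $W^*$ to be uniform on each of $J_j\cap[0,t]$ and $J_j\setminus[0,t]$ that has positive measure. Given the intervals $J_j$ containing the sample points, their labels are then independent and uniform.

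To define a second graphon, cut each $J_j$ into $16^d$ equal \emph{cells}. For each cell, draw an independent uniform $z\in H_j$. Cut the cell into $2^j$ equal pieces and give them the labels $(\pm z_1,\dots,\pm z_j)$. This labeling is balanced for every outcome, so it defines a random $W'\in\cW(\tau)$. It has at most $16^d2^{d+1}\le2^{6d}$ parts. By Lemma~\ref{lem:hard}, we always have $\dc(W',W^*)\ge\Phi_\tau(\rho)/400$.

The probability that two sample points share a cell is at most
\[
\binom n2\sum_j\frac{\mu(J_j)^2}{16^dt^2}\le\frac{\rho^24^d}{2\cdot16^d}\le\frac12 .
\]
Given any positions with no shared cell, the labels under $W'$ are independent and uniform. In that case we keep the sample from $W'$. Otherwise, we redraw the labels independently and uniformly, and then redraw the edges. Edge probabilities depend only on the intervals $J_j$ and the labels, so the result has the law of a sample from $W^*$. This is the required coupling.

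\emph{The term $q=\tau(t+2)$.} Assume $q>0$. Let $W'$ and $W''$ both equal $(1-q)/4$ on $[0,2)^2$. In addition, let $W'=1$ on $S^2$, where $S=(t,t+\sqrt q)$, and let $W''=1/2$ on $(t,t+\sqrt{2q})^2$. Both vanish elsewhere. They lie in $\cW(\tau)$ and agree on $[0,t]^2$, so their samples have the same law. As $W''\le1/2$, we have $\int_{S^2}(W'-(W'')^\phi)\ge q/2$ for all $\phi$. Hence
\begin{align}\label{eq:window}
\dc(W',W'')\ge q/2,\qquad\delta_{2,2}(W',W'')\ge\sqrt q/2 .
\end{align}
The larger of the two resulting lower bounds proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:opt}]
The first inequality is Theorem~\ref{thm:low}(a) with $\rho=n$, and the second holds because the sample has $n$ nodes. By \eqref{eq:power}, both $\tau(n^{1/3})$ and $\Phi_\tau(n^{2/3})$ are at most $\sqrt3\,\Phi_\tau(n)$. Theorem~\ref{thm:up} gives the third inequality. The integral test follows from \eqref{eq:Phi}.
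\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:op}]
\emph{Upper bound.} The distance is at most $2$, so we may again assume that $\rho$ is large. We keep the notation of the proof of Theorem~\ref{thm:up}, but take $V$ from Lemma~\ref{lem:step}(b). Then $\norm{W_r-V}_{2,2}\le CL(\rho)^{-1/2}$, and Steps 1 and 3 are unchanged. By \eqref{eq:norms}, \eqref{eq:E} and Lemma~\ref{lem:resize}, on $\mathcal E$,
\begin{align}\label{eq:chain}
\delta_{2,2}(A^{\fs},W)\le\big|1-\norm{A}_1\big|^{1/2}+B^{1/2}+\frac{\norm{R}}{\rho}+3\rho^{-3/64}+\norm{W_r-V}_{2,2}+\tau(r)^{1/2},
\end{align}
where $\norm{R}$ is the spectral norm. It remains to estimate the first and third terms.

The variable $\norm{A_0}_1$ is $2/\rho^2$ times the number of inner edges. Its mean is $(1-1/n)(1-\tau_W(r))$. A given pair is an inner edge with probability at most $t^{-2}$. Two pairs sharing one node are both inner edges with probability at most $(r/t)^3$, and disjoint pairs are independent. So the variance is at most $4\rho^{-4}(\rho^2+\rho^3r^3)\le8r^3/\rho$. With $\E B\le\tau(r)$, this gives
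\[
\E\big|1-\norm{A}_1\big|\le2\tau(r)+C\rho^{-13/32}.
\]

For the third term, condition on the set of inner nodes, with $N\ge1$. Regard $u_i=(W_r-V)(x_i,\cdot)$ as an element of $L^2([0,r],dx/r)$, and let $\Gamma_{ij}=\langle u_i,u_j\rangle$. For $i\ne j$ and given $x_i,x_j$, the products $R_{il}R_{jl}$ with $l\ne i,j$ are independent, bounded by $1$ in absolute value, and have mean $\Gamma_{ij}$. Hence each off-diagonal entry of $R^2-N\Gamma$ has second moment at most $CN$. The diagonal entries have absolute value at most $N$. Passing through the Frobenius norm, we get $\E\norm{R^2-N\Gamma}\le CN^{3/2}$.

As usual for Gram matrices (cf.\ \cite{RBD}), $\norm{\Gamma}=\norm{\sum_iu_i\otimes u_i}$. The summands are independent and have Hilbert--Schmidt norm at most $1$. Their common mean is $(T_{W_r-V}/r)^2$. Thus $\E\norm{\Gamma}\le N\norm{W_r-V}_{2,2}^2/r^2+\sqrt N$, and
\[
\E\norm{R}^2\le N^2\norm{W_r-V}_{2,2}^2/r^2+CN^{3/2}.
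\]
Since $\mathcal E\subset\{N\le2\rho r\}$, removing the conditioning gives
\[
\E\big[1_{\mathcal E}\norm{R}^2/\rho^2\big]\le4\norm{W_r-V}_{2,2}^2+C\rho^{-13/32}.
\]
Take expectations in \eqref{eq:chain}, apply Jensen's inequality, and add $2\PP(\mathcal E^c)$. The negative powers of $\rho$ are absorbed by $CL(\rho)^{-1/2}$.

\emph{Lower bound.} We apply Le Cam's argument to three pairs. First, take the pair $W^*,W'$ from the proof of Theorem~\ref{thm:low}(b), built for the profile $1_{[0,4)}$. Then $q_1=1$, so both graphons are supported on $[0,2]^2$ and lie in $\cW(\tau)$. Lemma~\ref{lem:hard} gives the bound $cL(\rho)^{-1/2}$. Second, \eqref{eq:window} gives $c\,\tau(t+2)^{1/2}$.

Third, let $q=\tau(2\rho+3)$, which we may assume to be positive. Put
\[
J=[3,3+2\rho),\qquad S'=[2,2+q/(4\rho)),\qquad S''=[2,2+q/(2\rho)).
\]
Let $W'$ and $W''$ equal $(1-q)/4$ on $[0,2)^2$. Let $W'=1$ on $S'\times J$ and $W''=1/2$ on $S''\times J$, extended symmetrically and by zero. Both lie in $\cW(\tau)$. With probability at least $1/2$, no point falls in $S''$, and the samples can then be taken equal. Since $W''\le1/2$, testing against $1_{S'}$ and $1_J$ gives $\delta_{2,2}(W',W'')\ge\frac12\sqrt{\mu(S')\mu(J)}=\sqrt{q/8}$. The three bounds imply the claim, because $t+2\le4t$ and $2\rho+3\le4\rho$.
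\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:net}]
Put $t=p^{-1/2}>2$ and $\tau=1_{[0,t)}$. Stretching maps the given class onto $\cW(\tau)$ and the window $[0,1]$ onto $[0,t]$. As $\tau(t)=0$, Theorems~\ref{thm:up} and~\ref{thm:low}(b) show that the supremum has order $\Phi_\tau(n/t)=1\wedge\sqrt{L(t)/L(n/t)}$. If $n\le t^2$, this and the claimed expression both equal $1$. If $n>t^2$, then $L(t)$ and $L(n/t)$ are within absolute constant factors of $\log(1/p)$ and $\log n$, respectively.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Rui21} L.~Ruiz, L.~F.~O. Chamon, and A.~Ribeiro, ``Graphon signal processing,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~4961--4976, 2021.
\bibitem{Lov12} L.~Lov\'asz, \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{JJT} F.~Ji, X.~Jian, and W.~P. Tay, ``Modeling sparse graph sequences and signals using generalized graphons,'' arXiv:2312.08124.
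\bibitem{BCCH} C.~Borgs, J.~T. Chayes, H.~Cohn, and N.~Holden, ``Sparse exchangeable graphs and their limits via graphon processes,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~210, pp.~1--71, 2018.
\bibitem{VR} V.~Veitch and D.~M. Roy, ``Sampling and estimation for (sparse) exchangeable graphs,'' arXiv:1611.00843.
\bibitem{BCCL} C.~Borgs, J.~T. Chayes, H.~Cohn, and L.~M. Lov\'asz, ``Identifiability for graphexes and the weak kernel metric,'' arXiv:1804.03277.
\bibitem{JJT2} X.~Jian, F.~Ji, and W.~P. Tay, ``Generalized graphon process: Convergence of graph frequencies in stretched cut distance,'' arXiv:2309.05260.
\bibitem{GWCN} ``Size transferability of graph convolutional networks across sparsity: A generalized graphon perspective,'' in \emph{Int. Conf. Machine Learning}, 2026.
\bibitem{BCLSV} C.~Borgs, J.~T. Chayes, L.~Lov\'asz, V.~T. S\'os, and K.~Vesztergombi, ``Convergent sequences of dense graphs I: Subgraph frequencies, metric properties and testing,'' \emph{Adv. Math.}, vol.~219, pp.~1801--1851, 2008.
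\bibitem{KV} O.~Klopp and N.~Verzelen, ``Optimal graphon estimation in cut distance,'' arXiv:1703.05101.
\bibitem{FK} P.~T. Fekete and D.~Kunszenti-Kov\'acs, ``The cut norm and sampling lemmas for unbounded kernels,'' arXiv:2203.07581.
\bibitem{FrK} A.~Frieze and R.~Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, pp.~175--220, 1999.
\bibitem{Pas} A.~Pascadi, ``The sparse regularity method with Schatten norms and entropy,'' arXiv:2305.08567.
\bibitem{Meh} B.~Mehrdad, ``An $L\log L$ theory of sparse graph convergence,'' arXiv:2611.02187.
\bibitem{LS} L.~Lov\'asz and B.~Szegedy, ``Szemer\'edi's lemma for the analyst,'' \emph{Geom. Funct. Anal.}, vol.~17, pp.~252--270, 2007.
\bibitem{CF} D.~Conlon and J.~Fox, ``Bounds for graph regularity and removal lemmas,'' \emph{Geom. Funct. Anal.}, vol.~22, pp.~1191--1256, 2012.
\bibitem{Jan} S.~Janson, \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}, NYJM Monographs, vol.~4, 2013.
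\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RBD} L.~Rosasco, M.~Belkin, and E.~De~Vito, ``On learning with integral operators,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~905--934, 2010.
\end{thebibliography}

\end{document}
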